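# On the Price of Kernel Approximation in Kernelized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many inducing points a Nyström (sparse variational) posterior needs for online learning in episodic Markov decision processes with a Gaussian process prior. In the worst case over kernels with information gain $\gamma$, the answer is $\gamma^2$, up to logarithmic factors. With $\tilde O(\gamma^2)$ points, posterior sampling attains the optimal Bayes regret $\tilde O(\sqrt{\gamma T})$ without variance inflation. Below this threshold its regret can be linear, however the points are chosen. The usual rule of resampling visited points by their variance can give linear regret at nearly any oversampling rate. For optimistic agents with $M\gtrsim\gamma$ points, the best worst-case regret is $\tilde\Theta(\min\{T,\sqrt{\gamma T}(1+\gamma/\sqrt M)\})$.

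## I. INTRODUCTION

A reinforcement learning agent that models its environment by a Gaussian process (GP) can generalize across continuous states and actions, and its posterior tells it where to explore. With the exact posterior, its Bayes regret after $T$ steps is $\tilde O(\sqrt{\gamma T})$, where $\gamma$ is the maximum information gain of the kernel. The exact posterior becomes more expensive with every observation, so it is commonly replaced by an approximation built on a dictionary of $M$ inducing points.

Chowdhury and Gopalan [1] asked whether this replacement costs any regret in a Markov decision process (MDP). For models of bounded norm in a reproducing kernel Hilbert space (RKHS), they showed that Kernel-UCRL keeps its $\tilde O(\gamma\sqrt T)$ bound with $M=\tilde O(\gamma)$. They also bounded the Bayes regret of posterior sampling (PSRL). Their sampler, however, draws from the exact posterior, and its prior is supported on an RKHS ball, which excludes GPs. This leaves open whether an agent that acts on the approximate GP posterior can reach the rate $\sqrt{\gamma T}$, and with how large a dictionary.

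This paper answers both questions.

- **$\tilde O(\gamma^2)$ points suffice.** We combine a small fixed dictionary with a uniform subsample of the data. PSRL then has Bayes regret $\tilde O(\sqrt{H\gamma T})$ for episodes of length $H$. It plans with at most $2\gamma$ features and spends $\tilde O(\gamma^4)$ amortized operations per observation on inference (Theorem 2).
- **Nearly $\gamma^2$ points are necessary.** For $\gamma\le M\lesssim\gamma^2/\ln T$, there is an instance on which every way of choosing $M$ points gives linear Bayes regret (Theorem 3).
- **Oversampling does not repair the standard dictionary.** With the resampling rule of [1], [3], PSRL can have linear Bayes regret even when $\gamma$ is polylogarithmic in $T$ (Theorem 4).
- **Optimistic agents face a tight trade-off.** Their worst-case regret falls from $\gamma\sqrt T$ at $M\approx\gamma$ to $\sqrt{\gamma T}$ at $M\approx\gamma^2$ (Theorems 1 and 5).

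The obstruction lies in the posterior mean. The part of the model that the dictionary omits acts as an error shared by different observations. In an MDP this error also influences which state is visited next, so it is correlated with the regressors. The resulting bias can reach $\gamma/\sqrt M$ posterior standard deviations.

## II. RELATED WORK

Kernelized MDPs were introduced in [2]. Flynn et al. [4] prove a Bayes regret bound of $\tilde O(H\sqrt{\gamma T})$ for exact GP posterior sampling, with unbounded states and an expected information gain. Smaller rates are possible for particular classes [5]. In this paper, "optimal" refers to the dependence on $\gamma$ and $T$ in the worst case over kernels.

For bandits with bounded RKHS norm, [3], [6], [7] retain the regret bound of exact GP-UCB under kernel approximation, chiefly by preventing underestimation of the variance. Vakili et al. [8] analyze sparse Thompson sampling with inflated variance and obtain $\tilde O(\gamma\sqrt T)$. In [9], the optimal frequentist rate is reached by an algorithm that chooses its own design in batches. Dictionary sizes for regression and sequential prediction are studied in [10]–[12]. To our knowledge, earlier work gives neither the $\gamma^2$ threshold nor a tight relation between dictionary size and Bayes regret.

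Phan et al. [13] show that a small divergence from the posterior can cause linear regret. Hamidi and Bayati [14] defeat linear Thompson sampling under a mismatched prior or noise variance. They accumulate small selection biases and then offer one risky action, and our lower bounds use this two-phase design. In our instances the prior and noise are correct, and the bias comes from the approximation alone.

Our upper bounds use the posterior matching argument of [15], a simulation lemma in the spirit of [16], and greedy basis selection as in [17]. A density-ratio comparison of approximate and exact Thompson sampling appears in [18].

## III. PROBLEM STATEMENT

Let $\mathcal S$ and $\mathcal A$ be the state and action spaces. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $\mathcal X=\mathcal Z\times\{1,\dots,m\}$. A model is a function $f:\mathcal X\to\mathbb R$, and $f(z)\in\mathbb R^m$ collects its values at $z$. On playing the state-action pair $z$, the agent observes
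$$y=f(z)+\xi,\qquad \xi\sim N(0,I_m),$$
with independent noise. It receives the reward $R(z,y)\in[0,1]$ and moves to the state $\psi(z,y)$. The maps $R$ and $\psi$ are known. If $y$ consists of the reward observation and the next state, this is the additive model of [1] with Gaussian noise and with states and rewards clipped to bounded ranges.

There are $\tau$ episodes of length $H$. We write $T=\tau H$, and $n=mT\ge3$ for the total number of scalar observations. The initial state $s_{l,1}$ of episode $l$ may depend on past observations, but not otherwise on $f$. Let $V^g_\pi(s)$ be the expected return of policy $\pi$ from $s$ under the model $g$, and let $V^g_\star=\max_\pi V^g_\pi$. The regret is
$$\mathcal R(T)=\sum_{l=1}^{\tau}\big[V^f_\star(s_{l,1})-V^f_{\pi_l}(s_{l,1})\big].$$
We omit the initial state when it is clear. The letters $C,c$ denote positive absolute constants. Unmarked norms are Euclidean, RKHS or operator norms.

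## IV. ASSUMPTIONS

### A. Gaussian Process Prior

We assume $f\sim\mathrm{GP}(0,k)$ with $k(x,x)\le1$. The agent knows a number $\gamma\ge1$ such that
$$\gamma\ge\gamma_n:=\sup_{x_1,\dots,x_n\in\mathcal X}\tfrac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big).$$

Let $\mathcal F_l$ be the history at the start of episode $l$, including $s_{l,1}$ and the current dictionary. Given $\mathcal F_l$, the law of $f$ is the usual GP posterior, as if the observed points had been fixed in advance. Its standard deviation is denoted by $\sigma_l(x)$.

### B. Regularity of Sample Paths

We assume that there is a map $x\mapsto[x]$ into a finite set $\mathcal N\subset\mathcal X$ with $\mathbb E\sup_x|f(x)-f([x])|\le n^{-4}$, and we put $\ell=\ln(n|\mathcal N|)$. This is trivial for finite $\mathcal X$. For a Hölder continuous kernel on a compact subset of $\mathbb R^d$, Dudley's bound gives it with $\ell=O(d\ln n)$. All processes are taken to be separable.

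### C. Planning

As in [1], the agent has a planner that returns optimal or optimistic policies. We assume that all required maximizers exist and are measurable.

## V. ALGORITHM

### A. Kernel Approximation

*1) The Nyström posterior.* Given a dictionary $\mathcal D\subset\mathcal X$, apply Gram–Schmidt in the RKHS to the functions $k(x,\cdot)$, $x\in\mathcal D$. Let $\phi(x)$ be the vector of resulting basis functions evaluated at $x$. Let $\Phi$ have rows $\phi(x_i)^T$ over the past observations, whose values form the vector $\mathbf y$. Set
$$\tilde\Lambda=I+\Phi^T\Phi,\qquad\tilde\theta=\tilde\Lambda^{-1}\Phi^T\mathbf y .$$
The Nyström posterior is the GP with mean and covariance
$$\tilde\mu(x)=\phi(x)^T\tilde\theta,\qquad k(x,x')-\phi(x)^T\phi(x')+\phi(x)^T\tilde\Lambda^{-1}\phi(x').\tag{1}$$
This is the variational posterior of [19], and also the approximation of [1], [3] with regularizer equal to the noise variance. Its mean minimizes $\|v\|^2+\sum_i(y_i-v(x_i))^2$ over the span of the dictionary.

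*2) The core.* Put $\varepsilon^2=12\gamma/n$. Before learning begins, start from the empty dictionary and repeatedly add a point of largest residual variance $k(x,x)-\|\phi(x)\|^2$. Stop when this variance is at most $\varepsilon^2$ everywhere. We call the result the core $\mathcal D_0$.

*3) The subsample.* Fix a budget $M\ge304\,\gamma\ln n$ and put $p=\min\{1,M/(4n)\}$. For each observed point $x_i$, draw an independent Bernoulli$(p)$ variable $b_i$. If $b_i=1$ and $|\mathcal D|<M$, append $x_i$ to $\mathcal D$, which starts as $\mathcal D_0$.

*4) The projection.* Let $\phi_0(x)$ be $\phi(x)$ with the non-core coordinates set to zero, and let $u_\theta=\theta^T\phi_0$. The projected posterior is the law of $u_\theta$ for $\theta\sim Q_l:=N(\tilde\theta,\tilde\Lambda^{-1})$. Its mean and standard deviation are
$$\bar\mu_l(x)=\phi_0(x)^T\tilde\theta,\qquad\bar\sigma_l(x)=\|\phi_0(x)\|_{\tilde\Lambda^{-1}}.\tag{2}$$
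The subsample therefore serves only to estimate the core coefficients. The planner does not use it.

Each observation and each draw from $Q_l$ costs $O(M^2)$ operations with Cholesky updates. Each new dictionary point costs $O(nM+M^2)$. For $M\le n$, the total is $O(nM^2)$, excluding planning and the one-time construction of the core.

### B. Kernel-UCRL under Projected Nyström Approximation

Let $\beta=C_0(\sqrt\ell+\ell\gamma/\sqrt M)$ for a sufficiently large absolute constant $C_0$.

**Algorithm 1 (Kernel-UCRL).** In each episode $l$:

1. Form $\mathcal C_l=\{g:\ |g(x)-\bar\mu_l(x)|\le\beta(\bar\sigma_l(x)+\varepsilon)\text{ for all }x\}$.
2. Choose $(g_l,\pi_l)$ maximizing $V^g_\pi(s_{l,1})$ over $g\in\mathcal C_l$ and all policies $\pi$.
3. Execute $\pi_l$, then update the dictionary, $\tilde\Lambda$ and $\tilde\theta$.

## VI. ANALYSIS OF KERNEL-UCRL UNDER PROJECTED NYSTRÖM APPROXIMATION

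### A. Preliminary Estimates

**Lemma 1.** The core has at most $2\gamma$ points.

*Proof.* Suppose that $D=\lfloor2\gamma\rfloor+1\le3\gamma$ points are selected, with Gram matrix $K_D$. Then $\varepsilon<1$, so $n>12\gamma$ and $s:=\lfloor n/D\rfloor\ge n/(6\gamma)$. Every Cholesky pivot of $K_D$ exceeds $\varepsilon^2$. Schur complements are superadditive, so every pivot of $I+sK_D$ exceeds $1+s\varepsilon^2\ge3$. Observing each point $s$ times gives $\gamma_n\ge\frac D2\ln3>\gamma$, a contradiction. ∎

**Lemma 2.** Let $g$ be a centered GP whose covariance $k'$ is such that $k-k'$ is positive semidefinite. With probability at least $1-2n^{-3}$,
$$|g(x)|\le3\sqrt\ell\,\big(\sqrt{k'(x,x)}+\varepsilon\big)\quad\text{for all }x .$$

*Proof.* In law, $f$ is the sum of $g$ and an independent centered GP. Jensen's inequality gives $\mathbb E\sup_x|g(x)-g([x])|\le n^{-4}$. Hence this supremum is at most $1/n$ with probability at least $1-n^{-3}$, and each increment has standard deviation at most $2n^{-4}$. A union bound gives $|g(x)|\le3\sqrt{\ell k'(x,x)}$ on $\mathcal N$ with probability at least $1-n^{-3}$. Combine these bounds and use $1/n\le\varepsilon$. ∎

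Let $\theta_f$ be the coefficient vector of the interpolant of $f$ on $\mathcal D$, and put $r=f-u_{\theta_f}$. The process $r$ depends only on $f$ and the core, and its prior variance is at most $\varepsilon^2$. By Lemma 2,
$$\mathbb P\big(\|r\|_\infty>6\sqrt\ell\,\varepsilon\big)\le2n^{-3}.\tag{3}$$

**Lemma 3.** For any models $f,g$ and any policy $\pi$,
$$|V^g_\pi-V^f_\pi|\le2H\Big(\mathbb E_{f,\pi}\min\Big\{1,\sum_{h=1}^H\|g(z_h)-f(z_h)\|^2\Big\}\Big)^{1/2}.$$

*Proof.* Denote the expectation by $q\le1$, and the trajectory laws by $\mathbb P_f,\mathbb P_g$. Stop at the first step at which the partial sum exceeds $1$. Let $\mathbb P'$ use $g$ before that step and $f$ from that step on. Then $\mathrm{KL}(\mathbb P_f\|\mathbb P')\le q/2$, so $\mathrm{TV}(\mathbb P_f,\mathbb P')\le\sqrt q/2$. Also,
$$\mathrm{TV}(\mathbb P',\mathbb P_g)\le\mathbb P'(\text{stop})\le q+\sqrt q/2 .$$
Thus $\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le2\sqrt q$, and returns lie in $[0,H]$. ∎

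Let $\Sigma_l$ be the posterior covariance given $\mathcal F_l$, evaluated at the $mH$ points observed in episode $l$. Put $w_l=\min\{1,\operatorname{tr}\Sigma_l\}$. Then $w_l\le2\ln\det(I+\Sigma_l)$, and these log-determinants add up to that of the whole design. Therefore
$$\sum_{l=1}^\tau\big(w_l+mH\varepsilon^2\big)\le4\gamma+12\gamma=16\gamma.\tag{4}$$

### B. Error of the Approximate Posterior

Fix an episode $l$. Let $K$ be the Gram matrix of the past observations, and put
$$\tilde K=\Phi\Phi^T,\qquad E=K-\tilde K\succeq0,\qquad\rho=\frac{304\,\gamma\ln n}{M}\le1 .$$

We will apply finite-dimensional martingale inequalities to sequences of at most $n$ RKHS vectors. To do so, write each vector in the Gram–Schmidt basis generated by its own sequence. This gives an isometric copy in $\mathbb R^n$ whose $i$-th vector is determined before $\xi_i$ and $b_i$ are drawn.

**Lemma 4.** We have $\operatorname{tr}E\le12\gamma$. With probability at least $1-2n^{-3}$, also $\|E\|\le\rho$.

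*Proof.* The diagonal entries of $E$ are at most $\varepsilon^2$, which gives the trace bound. If $p=1$, then $E=0$. Otherwise, Chernoff's bound gives $\sum_ib_i\le M/2$ with probability at least $1-e^{-M/12}\ge1-n^{-3}$. On this event, Lemma 1 shows that every point with $b_i=1$ is appended.

Let $v_i$ be the component of $k(x_i,\cdot)$ orthogonal to the span of the core, and let $Y_i=v_iv_i^T/\varepsilon^2\preceq I$. Conditionally on the past,
$$\ln\mathbb E\,e^{-b_iY_i}\preceq-(1-e^{-1})\,pY_i .$$
For a fixed symmetric $A$ and a random symmetric $X$, one has $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^X)$ [20, Corollary 3.3]. Hence $\operatorname{tr}\exp\sum_i\big((1-e^{-1})p-b_i\big)Y_i$ is a supermartingale starting at $n$. With probability at least $1-n^{-3}$,
$$(1-e^{-1})\,p\sum_iY_i\preceq\sum_ib_iY_i+4\ln n\cdot I .$$

Let $v$ be a unit vector orthogonal to the span of $\mathcal D$. Then $\langle v,v_i\rangle=v(x_i)$, and this vanishes when $b_i=1$. Consequently,
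$$\sum_iv(x_i)^2\le\frac{4\varepsilon^2\ln n}{(1-e^{-1})p}\le\rho .$$
The supremum of the left side over such $v$ is $\|E\|$. ∎

For a fixed dictionary and design, $\theta_f$ is standard normal and $\mathbf y-\Phi\theta_f$ is an independent $N(0,I+E)$ vector. Since the dictionary and design are $\mathcal F_l$-measurable, the exact posterior of $\theta_f$ is $P_l=N(\theta^*,\Lambda^{-1})$, where
$$\Lambda=I+\Phi^T(I+E)^{-1}\Phi,\qquad\Lambda\theta^*=\Phi^T(I+E)^{-1}\mathbf y .$$
We compare $P_l$ with $Q_l$ through
$$B=I-\tilde\Lambda^{-1/2}\Lambda\tilde\Lambda^{-1/2},\qquad\delta=\tilde\Lambda^{1/2}(\theta^*-\tilde\theta).$$

**Lemma 5.** We have $B\succeq0$. With probability at least $1-Cn^{-3}$,
$$\|B\|\le\min\{\rho,\tfrac12\},\qquad\|B\|_F^2+\|\delta\|^2\le C\gamma^2\ell^2/M .$$

*Proof.* Put $G=E(I+E)^{-1}$ and $U=\Phi\tilde\Lambda^{-1/2}$. Then $\|U\|\le1$ and $B=U^TGU\succeq0$. Work on the event of Lemma 4. There,
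$$\|B\|\le\|G\|\le\frac{\rho}{1+\rho},\qquad\|B\|_F^2\le\|E\|\operatorname{tr}E\le12\rho\gamma .$$

Let $\mathbf e=\mathbf y-\Phi\tilde\theta=(I+\tilde K)^{-1}\mathbf y$. Since $\Lambda=\tilde\Lambda-\Phi^TG\Phi$, we have $\Lambda(\theta^*-\tilde\theta)=-\Phi^TG\mathbf e$. Thus
$$\delta=-(I-B)^{-1}U^TG\mathbf e,\qquad\|\delta\|^2\le4\rho\,\|G^{1/2}\mathbf e\|^2.\tag{5}$$

Write $\mathbf y=\Phi\theta^0+\mathbf r+\boldsymbol\xi$. Here $\theta^0$ is $\theta_f$ with its non-core coordinates set to zero, $\mathbf r=(r(x_i))_i$, and $\boldsymbol\xi$ is the noise. The map $X\mapsto X(I+X)^{-1}$ is operator monotone. So both $G$ and $\tilde G=\tilde K(I+\tilde K)^{-1}$ are bounded above by $G_K=K(I+K)^{-1}\preceq I$. Using $\|(I+\tilde K)^{-1}\Phi\|\le1$ and $(I+\tilde K)^{-1}\boldsymbol\xi=\boldsymbol\xi-\tilde G\boldsymbol\xi$, we obtain
$$\|G^{1/2}\mathbf e\|\le\|\theta^0\|+\|\mathbf r\|+2\,(\boldsymbol\xi^TG_K\boldsymbol\xi)^{1/2}.$$

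The right side no longer involves the random dictionary. Each of the following bounds fails with probability at most $2n^{-3}$.

- By Lemma 1 and the chi-square tail bound, $\|\theta^0\|^2\le C(\gamma+\ell)$.
- By (3), $\|\mathbf r\|^2\le36\,n\ell\varepsilon^2\le C\gamma\ell$.
- The self-normalized inequality [21, Theorem 1] states, for a predictable design, that $\boldsymbol\xi^TG_K\boldsymbol\xi\le\ln\det(I+K)+2\ln(1/\delta')$ with probability at least $1-\delta'$. Taking $\delta'=n^{-3}$ gives the bound $2\gamma+6\ell$.

Substituting into (5) gives $\|\delta\|^2\le C\rho\gamma\ell$. ∎

### C. Regret Bound of Kernel-UCRL

**Theorem 1 (Bayes regret of Kernel-UCRL).** Under the assumptions of Section IV, for every $M\ge304\,\gamma\ln n$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal R(T)\le C\Big(\sqrt\ell+\frac{\ell\gamma}{\sqrt M}\Big)\sqrt{H\gamma T}.$$

*Proof.* Let $s_l(x)=\|\phi_0(x)\|_{\Lambda^{-1}}$ be the exact posterior standard deviation of $u_{\theta_f}=f-r$. Since $\Lambda\preceq\tilde\Lambda$, we always have
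$$\bar\sigma_l\le s_l\le\sigma_l+\varepsilon .$$
On the event of Lemma 5, also $s_l\le\sqrt2\,\bar\sigma_l$.

Apply Lemma 2 to $u_{\theta_f}-u_{\theta^*}$, conditionally on $\mathcal F_l$. Together with (3) and Lemma 5, it shows that with probability at least $1-Cn^{-3}$,
$$|f-\bar\mu_l|\le6\sqrt\ell\,\varepsilon+3\sqrt\ell\,(\sqrt2\,\bar\sigma_l+\varepsilon)+\|\delta\|\bar\sigma_l\le\beta(\bar\sigma_l+\varepsilon).$$
Then $f\in\mathcal C_l$, so $V^f_\star\le V^{g_l}_{\pi_l}$ and $|g_l-f|\le2\beta(\sigma_l+2\varepsilon)$. By Lemma 3 and Jensen's inequality, the expected regret of episode $l$ is at most
$$CH\beta\,(\mathbb Ew_l+mH\varepsilon^2)^{1/2}+CHn^{-3}.$$
By Cauchy–Schwarz and (4), the sum over episodes is at most $CH\beta\sqrt{\tau\gamma}=C\beta\sqrt{H\gamma T}$. ∎

### D. Interpretation of the Bound

At $M=\tilde\Theta(\gamma)$ the bound is $\tilde O(\gamma\sqrt T)$, the order obtained in [1]. At $M=\tilde\Theta(\gamma^2)$ it is $\tilde O(\sqrt{\gamma T})$. For fixed $m$ and dimension $d$, the larger dictionary is polylogarithmic in $T$ for the squared exponential kernel. For the Matérn kernel of order $\nu$, it has size $\tilde O(T^{2d/(2\nu+d)})$.

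## VII. ANALYSIS OF PSRL UNDER PROJECTED NYSTRÖM APPROXIMATION

Posterior sampling needs a planner for a single MDP only, and it has no confidence width to tune.

**Algorithm 2 (PSRL).** In each episode $l$:

1. Draw $\theta\sim Q_l$.
2. Execute an optimal policy $\pi_\theta$ for the model $u_\theta$.
3. Update the dictionary, $\tilde\Lambda$ and $\tilde\theta$.

A small additive error between $P_l$ and $Q_l$ would accumulate over episodes. We use a multiplicative comparison instead.

**Lemma 6.** Put $\alpha=\ln n$. Suppose that $\|B\|$ and $\|B\|_F^2+\|\delta\|^2$ are both at most $1/(2\alpha)$. Then every measurable $F$ with values in $[0,1]$ satisfies
$$\mathbb E_{P_l}F\le e^4(\mathbb E_{Q_l}F+n^{-3}),\qquad\mathbb E_{Q_l}F\le e^4(\mathbb E_{P_l}F+n^{-3}).$$

*Proof.* After an affine change of variables, $Q_l=N(0,I)$ and $P_l=N(\delta,(I-B)^{-1})$. Let $L=dP_l/dQ_l$ and $v=(I-B)\delta$. For $|t|\le\alpha$, Gaussian integration gives
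$$\ln\mathbb E_{Q_l}L^t=\tfrac t2\ln\det(I-B)-\tfrac12\ln\det(I-tB)+\tfrac{t^2}2v^T(I-tB)^{-1}v-\tfrac t2\delta^Tv .$$
The terms linear in $B$ cancel between the two determinants. Since $|\ln(1-x)+x|\le x^2$ for $|x|\le\frac12$, the right side is at most $2\alpha^2(\|B\|_F^2+\|\delta\|^2)\le\alpha$.

Taking $t=\alpha$, Hölder's inequality gives $\mathbb E_{P_l}F\le e\,(\mathbb E_{Q_l}F)^{1-1/\alpha}$. Taking $t=1-\alpha$ gives the reverse comparison, because $\mathbb E_{P_l}L^{-\alpha}=\mathbb E_{Q_l}L^{1-\alpha}$. Finally, $x^{1-1/\alpha}\le e^3\max\{x,n^{-3}\}$ for $x\ge0$. ∎

**Theorem 2 (Bayes regret of PSRL).** There is an absolute constant $C_1$ such that, under the assumptions of Section IV, Algorithm 2 with $M\ge C_1\gamma^2\ell^3$ satisfies
$$\mathbb E\,\mathcal R(T)\le C\sqrt{\ell H\gamma T}.$$

*Proof.* Fix $l$. For deterministic $\theta$, define
$$\Delta(\theta)=\mathbb E\big[V^f_\star-V^f_{\pi_\theta}\mid\mathcal F_l\big]\in[0,H],$$
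$$W(\theta)=\mathbb E\Big[\mathbb E_{f,\pi_\theta}\min\Big\{1,\sum_{h,i}\sigma_l^2(z_h,i)\Big\}\;\Big|\;\mathcal F_l\Big]\in[0,1].$$
The expected regret of the episode is $\mathbb E[\mathbb E_{Q_l}\Delta]$, and $\mathbb Ew_l=\mathbb E[\mathbb E_{Q_l}W]$. By Lemma 5, for large $C_1$ the hypotheses of Lemma 6 hold with probability at least $1-Cn^{-3}$. Hence
$$\mathbb E[\mathbb E_{Q_l}\Delta]\le C\,\mathbb E[\mathbb E_{P_l}\Delta]+CHn^{-3},\qquad\mathbb E[\mathbb E_{P_l}W]\le C\,\mathbb Ew_l+Cn^{-3}.\tag{6}$$

Let $f'$ be a conditionally independent draw from the exact posterior. Put $\theta'=\theta_{f'}$, $u'=u_{\theta'}$ and $\pi'=\pi_{\theta'}$. Given $\mathcal F_l$, the vector $\theta'$ has law $P_l$, and $V^f_\star$ and $V^{f'}_\star$ have the same law. Since $V^{u'}_\star=V^{u'}_{\pi'}$,
$$\mathbb E[\mathbb E_{P_l}\Delta]=\mathbb E\big[V^{f'}_\star-V^{u'}_\star\big]+\mathbb E\big[V^{u'}_{\pi'}-V^f_{\pi'}\big].$$

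Unconditionally, $f'$ has the prior law, so (3) applies to $f'-u'$. Lemma 2 applies conditionally to the centered versions of $f$ and $f'$. Outside an event of probability $Cn^{-3}$, we therefore have
$$|f'-u'|\le6\sqrt\ell\,\varepsilon,\qquad|u'-f|\le6\sqrt\ell\,(\sigma_l+2\varepsilon).$$
Apply Lemma 3 to both differences, using an optimal policy of $f'$ for the first. With Jensen's inequality, this gives
$$\mathbb E[\mathbb E_{P_l}\Delta]\le CH\sqrt\ell\,\big(\mathbb E[\mathbb E_{P_l}W]+mH\varepsilon^2\big)^{1/2}+CHn^{-3}.$$
By (6) and $n^{-3}\le\varepsilon^2$, the expected regret of episode $l$ is at most $CH\sqrt\ell\,(\mathbb Ew_l+mH\varepsilon^2)^{1/2}$. Sum over $l$ using Cauchy–Schwarz and (4). ∎

## VIII. LOWER BOUNDS UNDER NYSTRÖM APPROXIMATION

### A. The Agents and the Decision State

A *Nyström agent* chooses a dictionary in each episode by an arbitrary rule, which may be random and may use all past observations. It then forms either the posterior (1) or, if the dictionary contains the core, the projection (2). Denote the resulting mean and standard deviation by $\hat\mu$ and $\hat\sigma\le1$. The agent has *width* $\beta$ if it acts in one of two ways.

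- An *optimistic* agent plans optimistically over the band $|g-\hat\mu|\le\beta\hat\sigma+b$, for some constant $b\ge0$.
- A *sampling* agent plans for a posterior draw whose deviation from $\hat\mu$ is multiplied by $\beta$. PSRL has $\beta=1$.

The agent has *budget* $M$ if each dictionary has at most $M$ points and either contains the core or has rank at least $M/2$. The last condition rules out forcing exploration by temporarily ignoring the data. Algorithms 1 and 2 have budget $M$.

Our instances have $m=1$ and two actions. There is an absorbing null state at which $f=0$. At a decision state $s_\star$, the safe action has $f=0$, and the risky action $x_\star$ has $f(x_\star)=w\sim N(0,1)$. The reward there is $\mathbf 1\{y>0\}$, and the next state is null. At all other states, the reward is zero and the two actions coincide.

**Lemma 7.** Let $\tau\ge20$ and $\beta\ge1$, and suppose that at least $\tau/2$ episodes start at $s_\star$. Let $\mathcal E$ be the event that $w\ge1$ and that $\hat\mu(x_\star)\le-2\beta\sqrt{\ln\tau}$ in every such episode not preceded by a play of $x_\star$. If an agent has width at most $\beta$ and $\mathbb P(\mathcal E)\ge1/10$, then its Bayes regret is at least $\tau/120$.

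*Proof.* When $\hat\mu(x_\star)\le-2\beta\sqrt{\ln\tau}$, an optimistic agent plays safe, and a sampling agent plays $x_\star$ with conditional probability at most $\tau^{-2}$. So with probability at least $1/10-1/\tau\ge1/20$, we have $w\ge1$ and $x_\star$ is never played. Each episode at $s_\star$ then loses at least $\mathbb P(0<N(0,1)<1)>1/3$. ∎

### B. Arbitrary Dictionaries

**Theorem 3 (Nearly $\gamma^2$ points are necessary).** There are absolute constants $\kappa\in\mathbb N$ and $c_0>0$ with the following property. Let $\beta\ge1$, $\tau\ge4\kappa M$ and
$$1\le\gamma\le M\le\frac{c_0\gamma^2}{\beta^2\ln\tau}.$$
Then there is an instance with $H=1$, $|\mathcal X|\le\tau$ and $\gamma_n\le\gamma$ on which every Nyström agent of budget $M$ and width at most $\beta$ has Bayes regret at least $\tau/120$. If $\tau=4\kappa M$, the same regret bound holds on a finite instance with $H=2$, $\gamma_n\le\gamma$, and initial states fixed in advance.

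*Proof.* **The instance.** Set
$$\kappa=2000^2,\quad N=\kappa M,\quad t=\Big\lfloor\frac{\tau}{4N}\Big\rfloor,\quad\omega=M^{-1/2},\quad\lambda=\frac{t\gamma}n .$$
Since $n\in\{\tau,2\tau\}$,
$$\frac{\gamma}{16N}\le\lambda\le\frac1{4\kappa}.$$
The hypotheses give $M\ge\gamma\ge(\ln\tau)/c_0$. For small $c_0$, we therefore have $\omega\le1/2$ and $\gamma\ge\ln(1+n)$.

Let $w,\zeta_1,\dots,\zeta_N$ be independent standard normal variables. Add probe states $x_1,\dots,x_N$ with
$$f(x_j)=(\omega w+\sqrt\lambda\,\zeta_j)/\sqrt t .$$
Any Gram matrix of $n$ points is the sum of a matrix of rank at most one and trace at most $n$, and a positive semidefinite matrix of trace at most $n\lambda/t=\gamma$. Hence $2\gamma_n\le\ln(1+n)+\gamma\le2\gamma$. The point $x_\star$ has the largest prior variance and $\varepsilon<1$, so $x_\star$ belongs to the core.

Each probe is observed $t$ times. If the sum of those observations is negative, it is observed $t$ more times. For $H=1$, the initial states implement this rule in at most $2Nt\le\tau/2$ episodes.

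For $H=2$ and $\tau=4N$, we have $t=1$, and the dynamics implement it. Episode $j\le N$ starts at $x_j$. If $y<0$, it moves to a twin of $x_j$ with the same value of $f$; otherwise it moves to the null state. We identify each probe with its twin below. In both cases, all remaining episodes start at $s_\star$.

**The selection bias.** Let $\nu_j\in\{1,2\}$ count the blocks observed at $x_j$, and let $Z_j$ be the sum of these observations divided by $\sqrt t$. Then
$$Z_j=Z_j'+Z_j''\,\mathbf 1\{Z_j'<0\},$$
where $Z_j'$ and $Z_j''$ equal $\omega w+\sqrt\lambda\zeta_j$ plus independent standard normal noise.

Condition on a value $w\in[1,2]$. The $Z_j$ are then i.i.d., with second moment at most $12$. Gaussian integration by parts shows that $\mathbb E[\zeta_j\mathbf 1\{Z_j'<0\}\mid w]$ equals $-\sqrt\lambda$ times the conditional density of $Z_j'$ at zero. That density is at least $1/6$, so
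$$\mathbb E[Z_j\mid w]\le4\omega-\lambda/6 .$$

Put $S=\sum_jZ_j$. By the inequalities of Markov and Chebyshev, with conditional probability at least $0.76$,
$$\|Z\|\le10\sqrt N,\qquad S\le(4\sqrt\kappa+10)\sqrt N-\frac{N\lambda}6\le-\frac{N\lambda}{12}.\tag{7}$$
The last step holds for small $c_0$, because
$$\lambda\sqrt N\ge\frac{\gamma}{16\sqrt{\kappa M}}\ge\frac{\beta\sqrt{\ln\tau}}{16\sqrt{\kappa c_0}}.\tag{8}$$
Thus (7) and $w\in[1,2]$ hold together with probability at least $1/10$.

**No dictionary removes the bias.** Assume (7), and consider any admissible dictionary before $x_\star$ has been played. Identify the RKHS with $\mathbb R^{1+N}$ so that $k(x_\star,\cdot)=e_0$ and
$$\sqrt t\,k(x_j,\cdot)=h_j:=\omega e_0+\sqrt\lambda\,e_j .$$
Let $v$ minimize
$$\|v\|^2+\sum_j\nu_j\langle h_j,v\rangle^2-2\sum_jZ_j\langle h_j,v\rangle$$
over the span of the dictionary. Then $\hat\mu(x_\star)=v_0$, with or without projection. For every $d$ in this span,
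$$\langle v,d\rangle+\sum_j\nu_j\langle h_j,v\rangle\langle h_j,d\rangle=\sum_jZ_j\langle h_j,d\rangle.\tag{9}$$
Taking $d=v$ gives $\|v\|\le\omega|S|+\sqrt\lambda\|Z\|$.

Let $J$ index the probes in the dictionary. Then $|J|\le M$, and $v_j=0$ for every probe $j\notin J$. We choose $d$ in one of two ways.

- If $x_\star$ is in the dictionary, take $d=e_0$ and $\chi=0$.
- Otherwise $|J|\ge M/2$. Take $d=(\omega|J|)^{-1}\sum_{j\in J}h_j$ and $\chi=\lambda M/|J|\le2\lambda$.

In both cases, $d_0=1$, $\;0\le d_j\le2\omega\sqrt\lambda$ for $j\ge1$, and $\langle h_j,d\rangle=\omega(1+\chi\mathbf 1\{j\in J\})$.

The left side of (9) therefore has the form $qv_0+\sum_{j\in J}q_jv_j$, with $1\le q\le1+4\kappa$ and $0\le q_j\le6\omega\sqrt\lambda$. Since $\omega\sqrt{|J|}\le1$, the last sum has absolute value at most $6\sqrt\lambda\|v\|$. For the same reason, the right side of (9) is at most $\omega S+2\lambda\|Z\|$. Using $6\sqrt\lambda\le1/2$ and (7),
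$$qv_0\le\omega S+6\sqrt\lambda\,\omega|S|+8\lambda\|Z\|\le\Big(80-\frac{\sqrt\kappa}{24}\Big)\lambda\sqrt N\le-\lambda\sqrt N .$$
By (8), $v_0\le-2\beta\sqrt{\ln\tau}$ for small $c_0$. This holds simultaneously for all admissible dictionaries, and safe plays do not change the objective. Lemma 7 completes the proof. ∎

The first instance allows $\gamma$ to be polylogarithmic in $T$. The second has fixed initial states, as in [1]. For $\beta=1$ it allows $\gamma$ of order $\sqrt{T\ln T}$, so Theorem 2 gives regret $\tilde O(T^{3/4})$ with a sufficient budget. Yet a budget equal to a small constant fraction of all observations gives linear regret.

### C. Dictionaries Resampled by Variance

The rule of [1], [3] draws a new dictionary in every episode. It includes each past observation $x_i$ independently with probability $\min\{1,\eta\,\mathrm{var}(x_i)\}$. Here $\eta$ is an oversampling factor, and $\mathrm{var}$ is the previous Nyström variance. The next result also holds if the exact posterior variance is used.

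**Theorem 4 (Failure of variance resampling).** Let $\beta\ge1$, $\tau\ge20$ and $1000\le\eta\le c\tau/(\beta^2\ln\tau)$. There is a finite instance with $H=2$, fixed initial states and
$$\gamma_n\le C\min\{\beta^2\eta\ln^2\tau,\ \tau/\eta+\ln\tau\}$$
on which every agent of width at most $\beta$ that uses (1) with this rule has Bayes regret at least $\tau/120$.

*Proof.* Put $\lambda=1/(2\eta)$ and $N=\lceil C_2\beta^2\eta\ln\tau\rceil$, with $C_2$ a large absolute constant. For small $c$, we have $N\le\tau/2$. Use the two-step dynamics of Theorem 3, with
$$f(x_j)=\sqrt\lambda\,\zeta_j,\qquad w=N^{-1/2}\sum_j\zeta_j .$$
The kernel has rank $N$, so $2\gamma_n\le N\ln(1+n)$. Separating the copies of $x_\star$ from the other points by Fischer's determinant inequality gives $2\gamma_n\le n\lambda+\ln(1+n)$.

Define $Z_j,Z_j',Z_j'',\nu_j$ as before, with $\omega=0$ and $t=1$. Until $x_\star$ is played, it is not in the dictionary. Since the probe values are independent,
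$$\tilde\mu(x_\star)=\sqrt{\frac\lambda N}\sum_{j\in J}\frac{Z_j}{1+\nu_j\lambda},\tag{10}$$
and every probe has exact and Nyström variance in $[\lambda/(1+2\lambda),\lambda]$. Each probe observation is therefore included with probability in $[\frac12-\lambda,\frac12]$. Given the past, the events $\{j\in J\}$ are independent, and their probabilities $p_j$ satisfy
$$\Big|\frac{p_j}{1+\nu_j\lambda}-(1-2^{-\nu_j})\Big|\le4\lambda .$$

The conditional mean of the sum in (10) is thus at most $\sum_jX_j$, where $X_j=(1-2^{-\nu_j})Z_j+4\lambda|Z_j|$. We have $\mathbb EZ_j^2\le8$ and $\mathbb E[Z_j''\mathbf 1\{Z_j'<0\}]\le0$. Hence
$$\mathbb EX_j\le\big(\tfrac12-\tfrac34\big)\mathbb E(Z_j')_++4\lambda\sqrt8\le-0.09 .$$
For large $C_2$, with probability at least $0.97$, both $\sum_jX_j\le-0.08N$ and $\|Z\|^2\le400N$.

On this event, Hoeffding's inequality shows that in any one episode the sum in (10) exceeds $-0.04N$ with conditional probability at most $\exp(-8\cdot10^{-6}N)\le0.01/\tau$. Otherwise,
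$$\tilde\mu(x_\star)\le-0.04\sqrt{\lambda N}\le-2\beta\sqrt{\ln\tau}.$$
Since $\mathbb P(w\ge1)>0.15$, the event of Lemma 7 has probability at least $0.15-0.03-0.01>1/10$. ∎

For PSRL with the logarithmic $\eta$ of [1], this instance has $\gamma_n=O(\ln^3T)$. Until $x_\star$ is played, the Nyström variance is everywhere between $1$ and $1+1/\eta$ times the exact one. Accurate variances therefore do not prevent linear regret. This does not contradict [1], whose results concern models in an RKHS ball.

### D. The Trade-off for Optimistic Agents

An optimistic agent can absorb the bias by widening its confidence band. The next theorem shows that the resulting cost in Theorem 1 is unavoidable. It is proved in the Appendix.

**Theorem 5 (Regret against dictionary size).** Let $H=m=1$, $\gamma\ge\ln T$ and $304\,\gamma\ln T\le M\le T/(4\kappa)$. Consider optimistic Nyström agents of budget $M$ whose width depends only on $(\gamma,M,T)$. Their smallest worst-case Bayes regret, over instances with $|\mathcal X|\le T$ and $\gamma_T\le\gamma$, is within a factor polylogarithmic in $T$ of
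$$\min\Big\{T,\ \sqrt{\gamma T}\,\Big(1+\frac{\gamma}{\sqrt M}\Big)\Big\}.$$

## IX. CONCLUSIONS

A dictionary of about $\gamma$ points reproduces posterior variances. Acting on the Nyström posterior at the optimal Bayes regret requires about $\gamma^2$ points in the worst case, because the omitted part of the model influences which data are collected. A fixed core and a uniform subsample attain this threshold, and the planner needs only the core.

The lower bounds use specially constructed kernels and initial states that vary between episodes. They do not determine the threshold for a given kernel, such as the Matérn kernel, or for a single repeated initial state. They also leave open whether a correction outside the Nyström family could achieve the optimal regret with $\tilde O(\gamma^2)$ operations per observation, in place of our $\tilde O(\gamma^4)$.

## APPENDIX

*Proof of Theorem 5.* The upper bound follows from Theorem 1 and $\mathcal R(T)\le T$.

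For the lower bound, take $D=\lfloor\gamma/\ln T\rfloor$ copies of the decision state, with independent risky values $w_j\sim N(0,s^2)$ and $s\le1$. Start $t=\lfloor T/D\rfloor$ episodes at each copy, and the rest at the null state. Then $\gamma_T\le\frac D2\ln(1+T)\le\gamma$. When $|w_j|\ge s$, a wrong action costs at least $s/3$.

*(a) Any agent.* Let $s=t^{-1/2}$. For $a\in[s,2s]$, the laws of the history under $w_j=a$ and $w_j=-a$ have KL divergence at most $2ta^2\le8$. By the Bretagnolle–Huber inequality, the two error probabilities in any episode at copy $j$ sum to at least $e^{-8}/2$. The Bayes regret is therefore at least $cTs$, which is $\Omega(\sqrt{\gamma T/\ln T})$.

*(b) Width $\beta\ge20\sqrt{\ln T}$.* Let $s=\min\{1,\beta/(4\sqrt t)\}$. Then $s^2>12\gamma/T$, so every risky point belongs to the core.

Fix a copy $j$. With probability at least an absolute constant, $w_j\in[-2s,-s]$ and the first $i$ noise terms of its risky action sum to at least $-2\sqrt{i\ln T}$ for all $i\le t$. On this event, the sum $S_i$ of its first $i$ observations satisfies $S_i\ge-\beta\sqrt i$. If the risky point is in the dictionary, then
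$$\hat\mu+\beta\hat\sigma=\frac{S_i+\beta\sqrt{i+s^{-2}}}{i+s^{-2}}>0 .$$
If it is not, then $\hat\mu+\beta\hat\sigma=\beta s>0$. So the agent plays the wrong action in all $t$ episodes. Its Bayes regret is at least $cTs$, which is $\Omega(\min\{T,\beta\sqrt{\gamma T/\ln T}\})$.

Now put $\beta_0=\gamma\sqrt{c_0/(M\ln T)}$. If $\beta_0<20\sqrt{\ln T}$, then $\gamma/\sqrt M=O(\ln T)$, and (a) suffices. Otherwise, Theorem 3 gives regret at least $T/120$ for widths up to $\beta_0$, and (b) gives the claim for larger widths. ∎
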